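\documentclass[11pt, reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm,mathtools,microtype}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bH}{\underline{\mathcal{H}}}
\DeclareMathOperator{\rank}{rank}

\allowdisplaybreaks

\begin{document}

\title[Shannon Capacity for Disjunctive Graph Products]
{A Superpolynomial Collapse of the Shannon Capacity under Disjunctive Products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The disjunctive (OR) product \(G*H\) of two finite simple graphs is the
union of their two ordered lexicographic products. The Shannon capacity
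\(\Theta\) is supermultiplicative under each of the latter. This paper shows
that under the disjunctive product it can lose all but an arbitrarily small
power. For every \(C\geq1\), a graph is constructed with independence number
\(r\geq2\) and Shannon capacity larger than \(r^C\), whose \(n\)-fold
disjunctive power has capacity \(O(nr^n)\) as \(n\to\infty\). Consequently,
no inequality \(\Theta(G*H)\geq\delta\,\Theta(G)^{\varepsilon}\,\Theta(H)\)
with constants \(\delta,\varepsilon>0\) holds for all graphs. It is also shown
that there are graphs with arbitrarily large fractional Haemers number over
every field whose \(n\)-fold disjunctive powers have Haemers number
\(O(n2^n)\). The proofs combine degenerations of fitting matrices, a tree
construction that preserves degenerations of rank two, and a coding theorem
for channels assisted by an auxiliary graph of low rank. Open problems are
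posed at the end.
\end{abstract}

\maketitle

\section{Introduction}

The \emph{disjunctive product} \(G*H\) of finite simple graphs \(G\) and
\(H\), also called their OR product, has vertex set \(V(G)\times V(H)\) and
adjacency relation
\[
(g,h)\sim(g',h')\quad\Longleftrightarrow\quad
(g\sim_G g')\;\vee\;(h\sim_H h').
\]
It completes a chain of three associative products on the same vertex set:
the strong product \(G\boxtimes H\) is a spanning subgraph of the
lexicographic product \(G\circ H\), which is a spanning subgraph of \(G*H\).
The corresponding \(n\)-fold powers are written \(G^{\boxtimes n}\),
\(G^{\circ n}\), and \(G^{*n}\).

These products are of interest in zero-error information theory. The
confusability graph of a channel joins two inputs when they may produce the
same output. Zero-error codes of length \(n\) are then the independent sets
of the \(n\)-fold strong power, and their growth is measured by the
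\emph{Shannon capacity} \cite{Shannon56}
\[
\Theta(G)\coloneqq\sup_{n\geq1}\alpha\bigl(G^{\boxtimes n}\bigr)^{1/n},
\]
where \(\alpha\) is the independence number. The classical upper bounds on
\(\Theta\) are the Lov\'{a}sz theta function \(\vartheta\) \cite{Lovasz79},
the Haemers number \(\cH\) \cite{Haemers79}, and its fractional version
\(\cH_f\) \cite{Blasiak13,BukhC19}.

Sason \cite{Sason26} studied \(G\circ H\) as the confusability graph of a
channel whose inputs consist of a class label and a symbol within the class.
He proved that
\begin{align}
\label{eq: lex}
\min\bigl\{\Theta(G\circ H),\,\Theta(H\circ G)\bigr\}\geq\Theta(G)\,\Theta(H),
\qquad \Theta(G^{\circ n})=\Theta(G)^n .
\end{align}
The disjunctive product arises in this model when the roles of the two
components are not fixed. Suppose that at every channel use an adversary
decides which component is the class label, and that the decision is revealed
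only to the receiver. The confusability graph is then the union of
\(G\circ H\) and \(H\circ G\), with the coordinates of the latter interchanged,
and this union is \(G*H\). It is natural to ask how much of \eqref{eq: lex}
survives.

The two sides of the sandwich \(\alpha\leq\Theta\leq\vartheta\) suggest no
loss, since both are multiplicative under the disjunctive product (see
\cite{AcinDRSW17,Knuth94}). Ac\'{\i}n, Duan, Roberson, Sainz, and Winter
\cite{AcinDRSW17} studied the extremal effect of a second factor on several
invariants of strong and disjunctive products. The behavior of upper bounds on
\(\Theta\) under lexicographic products was studied by Fritz \cite{Fritz21}
and Vrana \cite{Vrana21}, and recent results on joins and auxiliary channels
appear in \cite{ChenCLMZ26}. The well-known failures of product and sum laws
for \(\Theta\), due to Haemers \cite{Haemers79} and Alon \cite{Alon98}, are
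gains of capacity. Regarding losses under the disjunctive product, there is
the elementary bound
\begin{align}
\label{eq: trivial}
\Theta(G*H)\geq\alpha(G)\,\Theta(H),
\end{align}
which discards all the benefit of block coding over \(G\).

The purpose of this paper is to show that this entire benefit can be lost,
even when it exceeds any prescribed power of \(\alpha(G)\). The main result,
Theorem~\ref{theorem: main}, provides for every \(C\geq1\) a graph \(G\) with
\(\alpha(G)\geq2\) and a constant \(c\) such that
\begin{align}
\label{eq: main intro}
\Theta(G)>\alpha(G)^C,\qquad
\alpha(G)^n\leq\Theta(G^{*n})\leq cn\,\alpha(G)^n\quad(n\geq1).
\end{align}
For these graphs, the factor \(\alpha(G)\) in \eqref{eq: trivial} is the best
possible (Corollary~\ref{corollary: two factors}). Hence, it cannot be replaced
in general by any positive power of \(\Theta(G)\). For the fractional Haemers
number, which is multiplicative under both the strong and the lexicographic
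product, the loss is unbounded already among graphs with independence number
two (Theorem~\ref{theorem: Haemers}).

The upper bound in \eqref{eq: main intro} comes from a border version of the
Haemers number, in which the entries that are required to vanish need only
tend to zero. Some loss of capacity is easily obtained from it by ordering
the vertices, as in the theory of Sperner capacity
\cite{CalderbankFGLS93,GalluccioGKS94,GarganoKV93}; the pentagon is an
example. However, a matrix obtained from an ordering cannot certify
\eqref{eq: main intro} for any \(C\geq2\) (Remark~\ref{remark: barrier}).
The main task is to pass this quadratic barrier, and two ingredients are used.

The first is a tree construction, related to the triangle-free graphs of Zykov
\cite{Zykov49} and Burling \cite{Burling65} and to the twincut graphs of
\cite{BonnetBDGTT23}. We show that it keeps the border Haemers number at most
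two. The second is a coding theorem (Theorem~\ref{theorem: lift}): arcs of a
directed graph may be moved so that they run between different copies of the
graph, with no asymptotic loss of rate, provided that the code is assisted by a
matrix whose rank is charged against the rate. It follows that every
application of the tree construction increases the assisted capacity by at
least one. The plan of gaining one unit of capacity at each step of a
Zykov-type recursion is inspired by the superexponential lower bound on
multicolor Ramsey numbers of triangles in \cite{OpenAI26}. The codes used
here are different, and no result of that work is needed.

Section~\ref{section: preliminaries} collects the background.
Section~\ref{section: border} treats the border Haemers number and the tree
construction, and Section~\ref{section: codes} develops assisted codes.
Section~\ref{section: capacity} proves the results on disjunctive products,
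and Section~\ref{section: open} poses open problems.

\section{Preliminaries}
\label{section: preliminaries}

Graphs are finite, simple, and nonempty. We write \([n]=\{1,\ldots,n\}\) and
\(\N=\{0,1,2,\ldots\}\). The join of \(G\) and \(H\), obtained from their
disjoint union by adding all edges between them, is denoted by \(G\vee H\).

\subsection{Strong, lexicographic, and disjunctive products}

Two vertices \(x,y\) are \emph{separated}, written \(x\perp y\), if they are
distinct and nonadjacent. Two distinct words
\(x,y\in V(G_1)\times\cdots\times V(G_s)\) are separated
\begin{itemize}
\item in \(G_1\boxtimes\cdots\boxtimes G_s\), if \(x_i\perp y_i\) for some \(i\);
\item in \(G_1\circ\cdots\circ G_s\), if \(x_i\perp y_i\) for the least \(i\)
with \(x_i\neq y_i\);
\item in \(G_1*\cdots*G_s\), if \(x_i\perp y_i\) for every \(i\) with
\(x_i\neq y_i\).
\end{itemize}
These rules may be taken as the definitions of the three products. If some map
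\(V(G)\to V(H)\) sends separated pairs to separated pairs, then
\(\Theta(G)\leq\Theta(H)\).

If \(I\) is a maximum independent set of \(G\), then \(I\times V(H)\) induces
a copy of \(H\circ\overline{K_{|I|}}\) in \(G*H\). Thus, \eqref{eq: trivial}
follows from \eqref{eq: lex}.

The next lemma extends the length-two code of \cite[Proposition~3]{Sason26}
by staggering the messages, as in block Markov coding \cite{CoverE79}.

\begin{lemma}
\label{lemma: stagger}
For all graphs \(G_1,\ldots,G_s\),
\[
\Theta(G_1\circ\cdots\circ G_s)\geq\alpha(G_1\boxtimes\cdots\boxtimes G_s).
\]
\end{lemma}

\begin{proof}
Let \(I\) be a maximum independent set of the strong product. Given
\(x^1,\ldots,x^m\in I\), let \(x^j\) be a fixed element of \(I\) for all
\(j\notin[m]\). Encode the sequence by the word of length \(m+s-1\) whose
\(p\)-th letter is
\[
\bigl(x_1^{p-s+1},\,x_2^{p-s+2},\,\ldots,\,x_s^{p}\bigr).
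\]
Let two sequences \((x^j)\) and \((y^j)\) first differ at the index \(j\), and
choose \(i\) with \(x^j_i\perp y^j_i\). In position \(p=j+s-i\), the first
\(i-1\) components of the two letters agree, and the \(i\)-th components are
separated. The letters are therefore separated in the lexicographic product,
whose capacity is thus at least \(|I|^{m/(m+s-1)}\). Let \(m\to\infty\).
\end{proof}

\begin{remark}
Separated pairs of \(G^{\boxtimes n}\circ H^{\boxtimes n}\) are separated in
\((G\circ H)^{\boxtimes n}\). Lemma~\ref{lemma: stagger} therefore also gives
\(\Theta(G\circ H)=\Theta(G\boxtimes H)\), an equality in question in
\cite[Section~6]{Sason26} and \cite[Section~4.4]{Vrana21}. Here the lemma
serves only as a tool.
\end{remark}

\subsection{Haemers numbers}

A matrix over a field \(\F\), indexed by \(V(G)\), \emph{fits} \(G\) if its
diagonal entries are \(1\) and its entries at separated pairs are \(0\). The
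\emph{Haemers number} \(\cH(G;\F)\) is the least rank of such a matrix, and the
\emph{fractional Haemers number} is
\(\cH_f(G;\F)\coloneqq\inf_{d\geq1}\cH(G\circ\overline{K_d};\F)/d\). By
\cite[Theorems~1 and~3]{BukhC19},
\begin{gather}
\label{eq: Haemers}
\Theta(G)\leq\cH_f(G;\F)\leq\cH(G;\F),\\
\label{eq: Haemers product}
\cH_f(G\boxtimes H;\F)=\cH_f(G;\F)\,\cH_f(H;\F).
\end{gather}
We also use that rank is multiplicative under Kronecker products and
submultiplicative under entrywise products, and that the rank of an integer
matrix over any field is at most its rank over \(\mathbb{Q}\).

\subsection{Directed graphs}

Digraphs have no loops and may be infinite. An arc from \(x\) to \(y\) is
written \(x\to y\), and a \emph{homomorphism} is a map that sends arcs to arcs.
For a finite digraph \(D\), let \(G_D\) be the graph on \(V(D)\) in which
\[
x\perp y\quad\Longleftrightarrow\quad(x\to y)\;\vee\;(y\to x).
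\]
Thus, the arcs of \(D\) mark the pairs that are \emph{not} confusable.

\section{Border Haemers number for disjunctive graph products}
\label{section: border}

Throughout this section, \(\F\) is a field, \(\K=\F((t))\) is the field of
formal Laurent series, and \(\cO=\F[[t]]\) is the ring of formal power series.

\begin{definition}[Border Haemers number]
A matrix \(M\) over \(\K\), indexed by \(V(G)\), \emph{border-fits} \(G\) if
\(M_{x,x}=1\) for all \(x\), and \(M_{x,y}\in t\cO\) whenever \(x\perp y\).
The least rank of such a matrix is denoted by \(\bH(G;\F)\).
\end{definition}

The entries at adjacent pairs may have poles. For this reason, Kronecker powers
of \(M\) need not border-fit the strong powers of \(G\). They do border-fit the
disjunctive powers, and the coefficient extraction used by Bini \cite{Bini80}
for the border rank of tensors gives the following bound.

\begin{proposition}
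\label{proposition: powers}
Let \(M=PQ\) border-fit \(G\), where \(P\) has \(r\) columns and all entries of
\(P\) and \(Q\) lie in \(t^{-a}\cO\), with \(a\in\N\). Then
\[
\cH(G^{*n};\F)\leq(2an+1)\,r^n,\qquad n\geq1.
\]
In particular, this holds with \(r=\bH(G;\F)\) for some \(a\) depending on
\(G\) and \(\F\).
\end{proposition}

\begin{proof}
If \(x\perp y\) in \(G^{*n}\), then every factor of \(\prod_i M_{x_i,y_i}\)
equals \(1\) or lies in \(t\cO\), and at least one lies in \(t\cO\). Hence, the
coefficient of \(t^0\) in \(M^{\otimes n}\) is a matrix over \(\F\) that fits
\(G^{*n}\). Write
\[
P^{\otimes n}=\sum_{j\geq-an}P_j\,t^j,\qquad
Q^{\otimes n}=\sum_{j\geq-an}Q_j\,t^j .
\]
That coefficient is \(\sum_{j=-an}^{an}P_jQ_{-j}\), and each summand has rank
at most \(r^n\). The last assertion follows from a rank factorization.
\end{proof}

\begin{proposition}
\label{proposition: basic}
The following statements hold for all graphs \(G\) and \(H\).
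\begin{enumerate}
\item \(\alpha(G)\leq\bH(G;\F)\leq\cH(G;\F)\).
\item \(\bH(G\circ H;\F)\leq\bH(G;\F)\,\bH(H;\F)\).
\item \(\bH(G\vee H;\F)\leq\max\{\bH(G;\F),\,\bH(H;\F)\}\).
\item Let \(V(G)=[N]\), and let \(A\) be a matrix over \(\F\) with unit diagonal
such that \(A_{x,y}=0\) whenever \(x\perp y\) and \(x<y\). Then
\(\bH(G;\F)\leq\rank A\).
\end{enumerate}
\end{proposition}

\begin{proof}
(1) On an independent set, a border-fitting matrix has determinant in
\(1+t\cO\), which is nonzero. A fitting matrix is also border-fitting.

(2) Let \(M\) and \(M'\) border-fit \(G\) and \(H\), and choose \(e\geq1\) such
that all entries of \(t^eM'\) lie in \(t\cO\). The substitution \(t\mapsto t^e\)
preserves rank. Consider the entry of \(M(t^e)\otimes M'\) at \((g,h),(g',h')\).
If \(g\perp g'\), it lies in \(t^e\cO\,M'_{h,h'}\subseteq t\cO\). If \(g=g'\),
it equals \(M'_{h,h'}\). Thus, this matrix border-fits \(G\circ H\).

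(3) Let \(r\) be the maximum. Write optimal matrices for both graphs in the form
\((\ell_x(u_y))_{x,y}\), with vectors \(u_y\in\K^r\) and linear forms \(\ell_x\)
on \(\K^r\). The same formula on all of \(V(G\vee H)\) gives a border-fitting
matrix, since no vertex of \(G\) is separated from a vertex of \(H\).

(4) The matrix with entries \(t^{x-y}A_{x,y}\) border-fits \(G\) and has the same
rank as \(A\).
\end{proof}

\begin{example}
\label{example: pentagon}
Label the pentagon \(C_5\) so that its separated pairs are \(12\), \(23\),
\(34\), \(45\), and \(15\). Let \(p=(0,1,2,0,1)\) and \(q=(1,0,1,2,0)\). The
rational matrix \(A_{x,y}=(p_x-q_y)/(p_x-q_x)\) has rank two and satisfies the
condition in Item~4. Writing \(t^{x-y}=t^{x-3}\,t^{3-y}\), we may take \(a=2\) in
Proposition~\ref{proposition: powers}, so
\begin{align}
\label{eq: pentagon}
2^n\leq\Theta(C_5^{*n})\leq(4n+1)\,2^n,
\end{align}
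whereas \(\Theta(C_5)=\sqrt5\) by \cite{Lovasz79}.
\end{example}

\begin{remark}
\label{remark: barrier}
If \(A\) is as in Item~4, then the entrywise product of \(A\) and its transpose
fits \(G\). Hence,
\begin{align}
\label{eq: barrier}
\Theta(G)\leq\cH(G;\F)\leq(\rank A)^2 .
\end{align}
A superquadratic gap therefore requires border-fitting matrices that do not
come from an ordering alone. The next construction supplies them.
\end{remark}

\begin{definition}[Tree construction]
\label{definition: tree}
Let \(D\) be a finite digraph with vertex set \(V\). Let \(W\) be the set of
finite words over \(V\), including the empty word, and let \(\diamond\) be a new
symbol. The digraph \(T(D)\) has vertex set \(W\times(V\cup\{\diamond\})\) and
the arcs
\begin{align}
\label{eq: copy arcs}
(\nu,x)&\to(\nu,y) &&\text{if } x\to y \text{ in } D,\\
\label{eq: tree arcs}
(\nu,x)&\to(\lambda,\diamond) &&\text{if } x\in V \text{ and } \nu x
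\text{ is a prefix of } \lambda.
\end{align}
Here, every word is a prefix of itself.
\end{definition}

Thus, a copy of \(D\) is placed at every node of a \(|V|\)-ary tree. The vertex
\((\lambda,\diamond)\) receives one arc from each copy strictly above
\(\lambda\), namely from the vertex that labels the branch leading to
\(\lambda\).

\begin{proposition}
\label{proposition: tree rank}
If \(\bH(G_D;\F)\leq2\), then \(\bH(G_B;\F)\leq2\) for every finite nonempty
subdigraph \(B\) of \(T(D)\).
\end{proposition}

\begin{proof}
Let \((\ell_x(u_y))_{x,y\in V}\) border-fit \(G_D\), where \(u_y\in\K^2\) and the
\(\ell_x\) are linear forms on \(\K^2\).

\smallskip\noindent\textbf{Step 1: A family of contractions.}
Since \(\K\) is infinite, there is a linear form \(\ell_\diamond\) that is
linearly independent of each \(\ell_x\). After multiplying it by a power of
\(t\), we may assume that
\begin{align}
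\label{eq: small form}
\ell_\diamond(u_x)\in t\cO,\qquad x\in V.
\end{align}
Fix \(u_\diamond\) with \(\ell_\diamond(u_\diamond)=1\). For \(x\in V\), let
\(z_x\) be the vector determined by \(\ell_\diamond(z_x)=1\) and
\(\ell_x(z_x)=0\). All the differences \(z_x-u_\diamond\) lie on the line
\(\ker\ell_\diamond\). We can therefore choose a vector \(w\) spanning this line
such that every \(z_x\) belongs to
\[
\Omega\coloneqq u_\diamond+\cO w .
\]
Note that \(\Omega=z_x+\cO w\) for each \(x\). Choose \(e\geq1\) such that
\(t^e\ell_x(w)\in t\cO\) for all \(x\in V\), and define the invertible linear map
\(g_x\) by \(g_xz_x=z_x\) and \(g_xw=t^ew\). Since
\(g_x\Omega=z_x+t^e\cO w\), we have
\begin{align}
\label{eq: contractions}
\ell_\diamond\,g_x=\ell_\diamond,\qquad g_x\Omega\subseteq\Omega,\qquad
\ell_x(g_x\Omega)\subseteq t\cO .
\end{align}

\smallskip\noindent\textbf{Step 2: The matrix.}
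For \(\nu=\nu_1\cdots\nu_l\), let \(g_\nu=g_{\nu_1}\cdots g_{\nu_l}\), which is
the identity for the empty word. For \(x,y\in V\cup\{\diamond\}\), define
\[
M_{(\nu,x),(\lambda,y)}\coloneqq\ell_x\bigl(g_\nu^{-1}g_\lambda\,u_y\bigr).
\]
Every finite submatrix of \(M\) has rank at most two. If \(\nu=\lambda\), the
entry is \(\ell_x(u_y)\). Hence, the diagonal entries equal \(1\), and both
entries belonging to an arc \eqref{eq: copy arcs} lie in \(t\cO\). For an arc
\eqref{eq: tree arcs}, write \(\lambda=\nu x\mu\). By \eqref{eq: small form} and
\eqref{eq: contractions},
\begin{align*}
M_{(\nu,x),(\lambda,\diamond)}&=\ell_x(g_x\,g_\mu u_\diamond)
\in\ell_x(g_x\Omega)\subseteq t\cO,\\
M_{(\lambda,\diamond),(\nu,x)}&=\ell_\diamond(g_\lambda^{-1}g_\nu u_x)
=\ell_\diamond(u_x)\in t\cO .
\end{align*}
The restriction of \(M\) to \(V(B)\) therefore border-fits \(G_B\).
\end{proof}

\section{Rank-assisted codes for directed graphs}
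\label{section: codes}

We now construct codes over the digraphs of Definition~\ref{definition: tree}.
These codes need not separate every pair of messages. The remaining pairs are
left to an auxiliary matrix, and a prescribed power of its rank is charged
against the size of the code. A real number \(C\geq1\) is fixed throughout this
section.

\begin{definition}[Assisted code]
An \emph{assisted code} for a digraph \(D\), of length \(k\geq1\), size
\(N\geq1\), and rank \(R\), consists of words \(c_1,\ldots,c_N\in V(D)^k\), not
necessarily distinct, and an \(N\times N\) integer matrix \(A\) with unit
diagonal and rank \(R\) over \(\mathbb{Q}\), such that for all \(a<b\),
\begin{align}
\label{eq: code}
A_{a,b}=0\qquad\text{or}\qquad c_a(s)\to c_b(s)\ \text{ for some } s\in[k].
\end{align}
The \emph{value} of the code is \((N/R^C)^{1/k}\). The supremum of the values of
all assisted codes for \(D\) is denoted by \(\sigma_C(D)\in[1,\infty]\).
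\end{definition}

The messages may be indexed by any linearly ordered set of size \(N\). If there
is a homomorphism from \(D\) to \(D'\), then \(\sigma_C(D)\leq\sigma_C(D')\).
Since a code uses only finitely many vertices, \(\sigma_C(D)\) is the supremum of
\(\sigma_C\) over the finite subdigraphs of \(D\).

\begin{lemma}
\label{lemma: cone}
Let \(D^{+}\) be obtained from \(D\) by adding a vertex \(\diamond\) and the arcs
\(x\to\diamond\) for all \(x\in V(D)\). Then
\(\sigma_C(D^{+})\geq\sigma_C(D)+1\).
\end{lemma}

\begin{proof}
Take a code for \(D\) with parameters \(k,N,R\) and value \(\rho\), and let
\(km\leq n\). Index the new messages by the pairs \((P,\mathbf a)\), where
\(P\subseteq[n]\), \(|P|=km\), and \(\mathbf a\in[N]^m\). Order them first by
\(P\), in any fixed order, and then lexicographically by \(\mathbf a\). The word
of \((P,\mathbf a)\) has the concatenation \(c_{a_1}\cdots c_{a_m}\) in the
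positions of \(P\), and \(\diamond\) elsewhere. The matrix entry at
\((P,\mathbf a),(P',\mathbf b)\) is \(\prod_j A_{a_j,b_j}\), so the matrix has
unit diagonal and rank \(R^m\).

Let \((P,\mathbf a)<(P',\mathbf b)\). If \(P\neq P'\), any position in
\(P\setminus P'\) gives an arc. If \(P=P'\), then \eqref{eq: code} follows from the
same condition in the first block where \(\mathbf a\) and \(\mathbf b\) differ.
The new code has value
\[
\biggl(\binom{n}{km}\,\rho^{km}\biggr)^{1/n},
\]
which tends to \(1+\rho\) when \(n\to\infty\) and \(km/n\to\rho/(1+\rho)\).
\end{proof}

Passing from \(D\) to \(D^+\) increases \(\alpha(G_D)\), so it cannot preserve a
bound on the border Haemers number. The following theorem makes it possible to
move the new arcs away from the copy of \(D\) in which they lie.

For a digraph \(D\) on \(V\) and a set \(E\) of further arcs on \(V\), without
loops, let \(D\ltimes E\) be the digraph on \(V\times\N\) with the arcs
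\begin{align*}
(x,i)&\to(y,i) &&\text{if } x\to y \text{ in } D,\\
(x,i)&\to(y,j) &&\text{if } (x,y)\in E \text{ and } i<j .
\end{align*}

\begin{theorem}[Moving arcs between copies]
\label{theorem: lift}
For every digraph \(D\) and every loopless set \(E\) of arcs on \(V(D)\),
\[
\sigma_C(D\ltimes E)\geq\sigma_C(D\cup E).
\]
\end{theorem}

\begin{proof}
Take a code \(c_1,\ldots,c_N\) for \(D\cup E\), of length \(k\), with a matrix
\(A\) of rank \(R\). For all \(a,b\in[N]\), define
\[
Z_{a,b}\coloneqq
\begin{cases}
1, & \text{if } (c_a(s),c_b(s))\in E \text{ for some } s\in[k],\\
0, & \text{otherwise.}
\end{cases}
\]
Since \(E\) has no loops, \(Z_{a,a}=0\).

Let \(m\geq1\), and index the new messages by \(\mathbf a\in[N]^m\) in
lexicographic order. Let \(\iota_j(\mathbf a)\in\N\) be the position of the prefix
\((a_1,\ldots,a_{j-1})\) in the lexicographic order of \([N]^{j-1}\). The word of
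\(\mathbf a\) consists of \(m\) blocks of length \(k\), the \(j\)-th of which is
\[
\bigl((c_{a_j}(1),\iota_j(\mathbf a)),\,\ldots,\,
(c_{a_j}(k),\iota_j(\mathbf a))\bigr).
\]
Define
\begin{align}
\label{eq: new matrix}
A'_{\mathbf a,\mathbf b}\coloneqq
\biggl(1-\sum_{j=1}^m Z_{a_j,b_j}\biggr)\prod_{j=1}^m A_{a_j,b_j}.
\end{align}
This integer matrix has unit diagonal. Its first factor is a sum of one matrix of
rank one and \(m\) matrices of rank at most \(N\). Hence,
\begin{align}
\label{eq: new rank}
\rank A'\leq(1+mN)\,R^m .
\end{align}

To verify \eqref{eq: code}, let \(\mathbf a<\mathbf b\), and suppose that no
position gives an arc of \(D\ltimes E\) from the word of \(\mathbf a\) to the word
of \(\mathbf b\). We must show that \(A'_{\mathbf a,\mathbf b}=0\). Let \(j\) be
the first index at which the messages differ, so that \(a_j<b_j\). We may assume
that \(A_{a_j,b_j}\neq0\). The terms of the sum in \eqref{eq: new matrix} are then
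determined as follows.
\begin{itemize}
\item For \(i<j\), we have \(a_i=b_i\), so \(Z_{a_i,b_i}=0\).
\item By \eqref{eq: code}, some position gives an arc of \(D\cup E\) from
\(c_{a_j}\) to \(c_{b_j}\). Since \(\iota_j(\mathbf a)=\iota_j(\mathbf b)\), an arc
of \(D\) would give an arc of \(D\ltimes E\). The arc therefore lies in \(E\), and
\(Z_{a_j,b_j}=1\).
\item For \(i>j\), we have \(\iota_i(\mathbf a)<\iota_i(\mathbf b)\). An arc of
\(E\) from \(c_{a_i}\) to \(c_{b_i}\) would give an arc of \(D\ltimes E\), so
\(Z_{a_i,b_i}=0\).
\end{itemize}
The sum equals \(1\), and hence \(A'_{\mathbf a,\mathbf b}=0\).

By \eqref{eq: new rank}, the value of the new code is at least
\[
(N/R^C)^{1/k}\,(1+mN)^{-C/(km)},
\]
which tends to the value of the original code as \(m\to\infty\).
\end{proof}

\begin{remark}
The first factor in \eqref{eq: new matrix} is modeled on the low-rank matrix
\(1-|S\cap S'|\), which detects sets with a unique common element (see
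\cite{deWolf03}). Testing the blocks one at a time would give a rank bound that
is exponential in \(m\). The choice of copies ensures that an undetected pair has
\emph{exactly one} block with an arc of \(E\), and a factor linear in \(m\) then
suffices.
\end{remark}

\begin{corollary}
\label{corollary: iterated lift}
Let \(D\) be a digraph on \(V\), and let \(E_0,\ldots,E_d\) be loopless sets of
arcs on \(V\). Let \(\mathbf e_0,\ldots,\mathbf e_d\) be the unit vectors of
\(\N^{d+1}\), and let \(\widetilde D\) be the digraph on \(V\times\N^{d+1}\) with
the arcs
\begin{align*}
(x,\mathbf i)&\to(y,\mathbf i) &&\text{if } x\to y \text{ in } D,\\
(x,\mathbf i)&\to(y,\mathbf i+s\,\mathbf e_l) &&\text{if } (x,y)\in E_l
\text{ and } s\geq1 .
\end{align*}
Then \(\sigma_C(\widetilde D)\geq\sigma_C(D\cup E_0\cup\cdots\cup E_d)\).
\end{corollary}

\begin{proof}
The case \(d=0\) is Theorem~\ref{theorem: lift}. For \(d\geq1\), apply that theorem
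to \(D\cup E_1\cup\cdots\cup E_d\) and \(E_0\). The resulting digraph is the union
of \(D\ltimes E_0\) and the arc sets
\[
\bigl\{((x,i),(y,i)):(x,y)\in E_l,\ i\in\N\bigr\},\qquad 1\leq l\leq d,
\]
to which the induction hypothesis applies.
\end{proof}

\begin{proposition}
\label{proposition: tree rate}
For every finite nonempty digraph \(D\),
\[
\sigma_C(T(D))\geq\sigma_C(D)+1 .
\]
\end{proposition}

\begin{proof}
Let \(V=V(D)\). For \(S\subseteq V\), let \(T_S\) be obtained from \(T(D)\) by adding
the arcs
\[
(\nu,x)\to(\nu,\diamond),\qquad \nu\in W,\ x\in S.
\]
Then \(T_\varnothing=T(D)\), and \(T_V\) contains a copy of \(D^+\). By
Lemma~\ref{lemma: cone}, it suffices to prove that
\begin{align}
\label{eq: one letter}
\sigma_C(T_{S\cup\{h\}})\leq\sigma_C(T_S),\qquad h\in V\setminus S.
\end{align}

Fix \(d\geq0\), and let \(D'\) be the subdigraph of \(T_S\) induced by the vertices
whose words have length at most \(d\). For \(0\leq l\leq d\), let \(E_l\) consist of
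the arcs \((\nu,h)\to(\nu,\diamond)\) with \(\nu\) of length \(l\). Every code for
\(T_{S\cup\{h\}}\) is a code for \(D'\cup E_0\cup\cdots\cup E_d\) when \(d\) is large
enough. By Corollary~\ref{corollary: iterated lift}, it remains to find a
homomorphism from the corresponding digraph \(\widetilde{D'}\) to \(T_S\).

For \(\nu=\nu_1\cdots\nu_l\) with \(l\leq d\), and for \(\mathbf i\in\N^{d+1}\), insert
runs of the letter \(h\) to form the word
\[
\nu^{\mathbf i}\coloneqq h^{i_0}\,\nu_1\,h^{i_1}\,\nu_2\cdots\nu_l\,h^{i_l}.
\]
Map \(((\nu,x),\mathbf i)\) to \((\nu^{\mathbf i},x)\), for all
\(x\in V\cup\{\diamond\}\).

First consider the arcs that come from \(D'\), whose two ends have the same
\(\mathbf i\). An arc whose ends have the same word is mapped to an arc of the same
kind. An arc \eqref{eq: tree arcs} is also preserved: if \(\nu x\) is a prefix of
\(\lambda\), then \(\nu^{\mathbf i}x\) is a prefix of \(\lambda^{\mathbf i}\).

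An arc that comes from \(E_l\) runs from \(((\nu,h),\mathbf i)\) to
\(((\nu,\diamond),\mathbf i+s\,\mathbf e_l)\), where \(\nu\) has length \(l\) and
\(s\geq1\). Its ends are mapped to \((\nu^{\mathbf i},h)\) and
\((\nu^{\mathbf i}h^s,\diamond)\), which form an arc \eqref{eq: tree arcs}. This
proves \eqref{eq: one letter}.
\end{proof}

\begin{corollary}
\label{corollary: rank two}
For all real \(C\geq1\) and \(K\geq1\), there is a finite digraph \(B\) such that
\(\sigma_C(B)>K\) and \(\bH(G_B;\F)\leq2\) for every field \(\F\).
\end{corollary}

\begin{proof}
Let \(\mathcal B\) be the class of finite nonempty digraphs \(D\) with
\(\bH(G_D;\F)\leq2\) for every field. It contains the one-vertex digraph. Let
\(\Sigma\) be the supremum of \(\sigma_C\) over \(\mathcal B\). If \(D\in\mathcal B\),
then all finite nonempty subdigraphs of \(T(D)\) belong to \(\mathcal B\) by
Proposition~\ref{proposition: tree rank}. Proposition~\ref{proposition: tree rate}
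then gives
\[
\Sigma\geq\sigma_C(T(D))\geq\sigma_C(D)+1 .
\]
Hence, \(\Sigma\geq\Sigma+1\), so \(\Sigma=\infty\).
\end{proof}

\section{Shannon capacity for disjunctive graph products}
\label{section: capacity}

An assisted code becomes an ordinary zero-error code once its matrix is
regarded as one more channel.

\begin{lemma}
\label{lemma: auxiliary}
Suppose that a finite digraph \(B\) has an assisted code of length \(k\), size
\(N\), and rank \(R\). Then there is a graph \(U\) such that, for every field \(\F\),
\[
\alpha\bigl(G_B^{\boxtimes k}\boxtimes U\bigr)\geq N,\qquad
\bH(U;\F)\leq R,\qquad \cH(U;\F)\leq R^2 .
\]
\end{lemma}

\begin{proof}
Let \(U\) be the graph on \([N]\) in which \(a<b\) are separated exactly when the
integer \(A_{a,b}\) is zero. By \eqref{eq: code}, the \(N\) vertices \((c_a,a)\) are
pairwise separated in \(G_B^{\boxtimes k}\boxtimes U\). The two rank bounds follow
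from Item~4 of Proposition~\ref{proposition: basic} and from \eqref{eq: barrier},
applied to the image of \(A\) over \(\F\).
\end{proof}

\begin{theorem}[Collapse of the Shannon capacity]
\label{theorem: main}
For every real \(C\geq1\), there is a finite simple graph \(G\), with independence
number \(r\geq2\), that has the following properties.
\begin{enumerate}
\item \(\Theta(G)>r^C\).
\item For every field \(\F\), we have \(\bH(G;\F)=r\), and there is a constant
\(c=c(G,\F)\) such that
\begin{align}
\label{eq: main}
r^n\leq\Theta(G^{*n})\leq\cH(G^{*n};\F)\leq cn\,r^n,\qquad n\geq1 .
\end{align}
\end{enumerate}
\end{theorem}

\begin{proof}
Let \(B\) be given by Corollary~\ref{corollary: rank two} with \(K=2^C\). It has an
assisted code whose parameters satisfy \(N/R^C>2^{Ck}\). Set
\(r\coloneqq2^kR\), so that \(r\geq2\) and \(N>r^C\). With \(U\) as in
Lemma~\ref{lemma: auxiliary}, define
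\[
G_0\coloneqq G_B^{\circ k}\circ U,\qquad G\coloneqq G_0\vee\overline{K_r}.
\]
By Lemmas~\ref{lemma: stagger} and~\ref{lemma: auxiliary},
\[
\Theta(G)\geq\Theta(G_0)\geq\alpha\bigl(G_B^{\boxtimes k}\boxtimes U\bigr)
\geq N>r^C .
\]
Item~2 of Proposition~\ref{proposition: basic} gives \(\bH(G_0;\F)\leq2^kR=r\), and
Items~1 and~3 then give
\[
r\leq\alpha(G)\leq\bH(G;\F)\leq r .
\]
The first inequality in \eqref{eq: main} holds because a product of independent
sets is independent in the disjunctive power. The other two follow from
\eqref{eq: Haemers} and Proposition~\ref{proposition: powers}.
\end{proof}

For these graphs, the strong and lexicographic powers have capacity larger than
\(r^{Cn}\), and also \(\vartheta(G^{*n})=\vartheta(G)^n>r^{Cn}\). Nevertheless, block
coding over \(G^{*n}\) improves on a single use by at most a factor linear in
\(n\).

\begin{corollary}
\label{corollary: two factors}
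The graph \(G\) of Theorem~\ref{theorem: main} satisfies
\begin{align}
\label{eq: infimum}
\inf_H\frac{\Theta(G*H)}{\Theta(H)}=\alpha(G)<\Theta(G)^{1/C},
\end{align}
where \(H\) ranges over all graphs. Consequently, for all
\(\delta,\varepsilon>0\), there are graphs \(G\) and \(H\) with
\[
\Theta(G*H)<\delta\,\Theta(G)^{\varepsilon}\,\Theta(H).
\]
\end{corollary}

\begin{proof}
Let \(\beta\) be the infimum. By \eqref{eq: trivial}, \(\beta\geq r\). Taking
\(H=K_1,G,G^{*2},\ldots\) in turn gives \(\Theta(G^{*n})\geq\beta^n\), so
\eqref{eq: main} forces \(\beta\leq r\). For the second assertion, choose
\(C\geq\max\{1,1/\varepsilon\}\) with \(\delta\,2^{C\varepsilon-1}\geq1\). Then
\(\delta\,\Theta(G)^\varepsilon>\delta\,r^{C\varepsilon}\geq r\), and
\eqref{eq: infimum} provides \(H\).
\end{proof}

For the fractional Haemers number, the auxiliary graph can be divided out, and the
collapse occurs already at independence number two.

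\begin{theorem}[Collapse of the fractional Haemers number]
\label{theorem: Haemers}
For every real \(K\geq1\), there is a graph \(F\) with \(\alpha(F)=2\) such that, for
every field \(\F\) and some constant \(c=c(F,\F)\),
\[
\cH_f(F;\F)>K,\qquad
2^n\leq\cH_f(F^{*n};\F)\leq\cH(F^{*n};\F)\leq cn\,2^n\quad(n\geq1).
\]
\end{theorem}

\begin{proof}
Apply Corollary~\ref{corollary: rank two} with \(C=2\), and let \(F=G_B\). Choose a
code with \(N/R^2>K^k\). By Lemma~\ref{lemma: auxiliary}, \eqref{eq: Haemers}, and
\eqref{eq: Haemers product},
\[
N\leq\cH_f(F;\F)^k\,\cH_f(U;\F)\leq\cH_f(F;\F)^k\,R^2 .
\]
Thus, \(\cH_f(F;\F)>K\). In particular, \(F\) is not complete, so
\(\alpha(F)=\bH(F;\F)=2\). The bounds on the powers follow as in
Theorem~\ref{theorem: main}.
\end{proof}

\section{Open problems on graph-product capacities}
\label{section: open}

Theorem~\ref{theorem: main} suggests asking whether
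\begin{align}
\label{eq: open}
\lim_{n\to\infty}\Theta(G^{*n})^{1/n}=\alpha(G)
\end{align}
holds for every graph. The bounds used in this paper cannot prove it. To see this,
let \(m\geq5\), and let \(\overline G\) have the vertices \(a_i,b_i,y_i\), for
\(i\in[m]\), and the edges \(a_ib_i\), \(b_iy_i\), and \(a_iy_j\) for \(i\neq j\). This
graph is triangle-free and contains a pentagon, so \(\alpha(G)=2\) and
\(\vartheta(G^{*n})\geq5^{n/2}\). Identify the vertices with unit row vectors, and put
\(v_i=a_i+b_i+y_i\). The matrix whose rows at \(b_i\), \(a_i\), and \(y_i\) are
\[
v_i,\qquad v_i-\sum_j y_j,\qquad v_i-\sum_j a_j,
\]
respectively, fits \(\overline G\) and has rank at most \(m+2\) over every field. Since
the diagonal is independent in \(G^{*n}\boxtimes\overline G^{\,\boxtimes n}\), it
follows from \eqref{eq: Haemers} and \eqref{eq: Haemers product} that
\[
\cH_f(G^{*n};\F)\geq\Bigl(\frac{3m}{m+2}\Bigr)^n\geq\Bigl(\frac{15}{7}\Bigr)^n .
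\]
These graphs are thus natural candidates for testing \eqref{eq: open}.

Two quantitative questions also remain. First, the independence number in
Theorem~\ref{theorem: main} depends on \(C\). The theorem excludes every polynomial
bound on \(\Theta\) in terms of \(\bH\), but it does not exclude every function. Is the
Shannon capacity unbounded on the graphs with \(\bH(G;\F)=2\)? By
Theorem~\ref{theorem: Haemers} and its proof, no fractional Haemers bound can give a
negative answer.

Second, the proof of Corollary~\ref{corollary: two factors} does not keep the
capacities of \(G\) and \(H\) comparable. For every \(\varepsilon>0\), is there a graph
with \(\Theta(G)>1\) and \(\Theta(G*G)\leq\Theta(G)^{1+\varepsilon}\)?

\end{document}
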